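\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of the square-root law for the real roots of Gaussian polynomials from evolutionary game theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can, Duong and Pham showed that the Gaussian random polynomials of degree $n$ with weights $\binom nk^{\gamma}$ and $\binom{n+\alpha}{n-k}^{1/2}\binom{n+\beta}{k}^{1/2}$, for fixed $\gamma>0$ and $\alpha,\beta>-1$, have on average $(1+o(1))\sqrt{2\gamma n}$ and $(1+o(1))\sqrt{2n}$ real roots, respectively. We prove both formulas by one short argument, based on the Kac--Rice formula and two summations by parts. One further integration by parts shows that the error is $O(1)$. For $\gamma=1$, this is the estimate conjectured by Emiris, Galligo and Tsigaridas.
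\end{abstract}

\section{Introduction}

\subsection{Motivation from random games and random polynomials}

Consider an infinite population whose members use one of two strategies, A and B, and meet in random groups of $n+1$ players. Let $\xi_k$ be the payoff advantage of A over B for a player who faces exactly $k$ users of A. When A has frequency $y$, its average advantage is the Bernstein polynomial $\sum_{k=0}^n\xi_k\binom nk y^k(1-y)^{n-k}$. The zeros of this polynomial in $(0,1)$ are the internal equilibria of the replicator dynamics \cite{GT10}. Under the substitution $x=y/(1-y)$ they become the positive roots of
\[
P_n(x)=\sum_{k=0}^n\binom nk\xi_kx^k .
\]
In a random game, the $\xi_k$ are random. In this paper they are always independent standard normal variables.

Emiris, Galligo and Tsigaridas \cite[Conjecture 4.7]{EGT10} conjectured that $P_n$ has $\sqrt{2n}+O(1)$ real roots on average, and obtained this estimate for the related weights $\binom{2n}{2k}^{1/2}$. Duong and Han \cite{DH16} determined the order of growth up to a logarithmic factor, and a formal derivation of the asymptotics was given in \cite{DTH18}. Can, Duong and Pham \cite{CDP} established the leading term, and did so for the two larger classes
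\[
P_n^{(\gamma)}(x)=\sum_{k=0}^n\binom nk^{\gamma}\xi_kx^k,
\qquad
P_n^{(\alpha,\beta)}(x)=\sum_{k=0}^n\binom{n+\alpha}{n-k}^{1/2}\binom{n+\beta}{k}^{1/2}\xi_kx^k .
\]
The later paper \cite[Section 4]{DH23} quotes their result for $P_n$ and reports numerical evidence that the remainder is bounded.

The proof in \cite{CDP}, which is the only one we know for these two classes, has three parts. Jensen's inequality for complex zeros controls a neighbourhood of the origin. Elsewhere, a single sum and a double sum in the Kac--Rice density are evaluated by Stirling's formula and Laplace's method, through five technical lemmas. A further Stirling expansion then compares $P_n^{(\alpha,\beta)}$ with $P_n$. Our aim is to show that all three parts can be avoided by working only with the \emph{ratios of consecutive weights}.

\subsection{Main results}

Let $N_n^{(\gamma)}$ and $N_n^{(\alpha,\beta)}$ be the numbers of real roots of $P_n^{(\gamma)}$ and $P_n^{(\alpha,\beta)}$.

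\begin{theorem}[Asymptotic behaviour of the two classes]\label{thm:main}
For fixed $\gamma>0$ and fixed $\alpha,\beta>-1$, as $n\to\infty$,
\[
\E N_n^{(\gamma)}=\sqrt{2\gamma n}+O(1)
\qquad\text{and}\qquad
\E N_n^{(\alpha,\beta)}=\sqrt{2n}+O(1).
\]
\end{theorem}

This is the asymptotic theorem \cite[Theorem 1.2]{CDP}, with the error $o(\sqrt n)$ improved to $O(1)$. The phase transition at $\gamma=0$ stated there follows by comparison with Kac's classical formula $\E N_n^{(0)}\sim\frac2\pi\ln n$ \cite{Kac43}. The case $\gamma=1$ gives the conjecture of \cite{EGT10}. By the symmetry $x\mapsto-x$, it also shows that the Gaussian game above has $\sqrt{n/2}+O(1)$ internal equilibria on average.

Both formulas are instances of one statement.

\begin{theorem}[A ratio criterion]\label{thm:ratio}
Let $\gamma>0$, $L\ge2$, $n\ge1$ and $a_0,\dots,a_n>0$. Define $y_1,\dots,y_n\in(0,1)$ by
\begin{equation}\label{eq:yk}
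\frac{a_{k-1}}{a_k}=\Big(\frac{y_k}{1-y_k}\Big)^{\gamma},
\end{equation}
and suppose that
\begin{equation}\label{eq:H}
|ny_k-k|\le L
\qquad\text{and}\qquad
\min(y_k,1-y_k)\ge\frac1{Ln}
\qquad(1\le k\le n).
\end{equation}
Then the number $N_n$ of real roots of $\sum_{k=0}^na_k\xi_kx^k$ satisfies $|\E N_n-\sqrt{2\gamma n}|\le C$, where $C$ depends only on $\gamma$ and $L$.
\end{theorem}

The Kac--Rice formula is the only outside result used to prove these two theorems, but several ideas come from earlier work. The expression of the Kac--Rice density as a standard deviation is a form of the logarithmic derivative formula of Edelman and Kostlan \cite{EK95}; see \cite{Mathis} for the related moment map viewpoint. The change of variable in Section~\ref{sec:ratio} and the separate treatment of the end intervals already occur in \cite{CDP}. Summation by parts against a law with known consecutive ratios is the starting point of Stein's method for birth--death distributions \cite{BX01}. For $P_n^{(\gamma)}$ the law in question is the Conway--Maxwell--binomial distribution, whose Stein identity is given by Daly and Gaunt \cite{DG16}. What we add is the linearized identity of Lemma~\ref{lem:key}, whose error term can itself be summed by parts, and its use in counting roots.

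\subsection{Organization of the paper}

Section~\ref{sec:KR} puts the Kac--Rice formula in probabilistic form. Theorem~\ref{thm:ratio} is proved in Section~\ref{sec:ratio}, and Theorem~\ref{thm:main} is deduced from it in Section~\ref{sec:classes}. Section~\ref{sec:summary} contains closing comments. The Appendix is not needed for either theorem. For completeness, it covers the classical case $\gamma=0$ and the finite-$n$ bounds that accompany the asymptotic theorem in \cite{CDP}.

\section{Kac--Rice formula}\label{sec:KR}

Let $a_0,\dots,a_n>0$, and let $N_n$ count the real roots of $\sum_ka_k\xi_kx^k$. The Kac--Rice formula (see \cite{EK95}) states that
\[
\E N_n=\frac1\pi\int_{-\infty}^{\infty}\frac{\sqrt{A(x)M(x)-B(x)^2}}{M(x)}\,dx,
\]
where
\[
M(x)=\sum_{k=0}^na_k^2x^{2k},\qquad
B(x)=\sum_{k=1}^nka_k^2x^{2k-1},\qquad
A(x)=\sum_{k=1}^nk^2a_k^2x^{2k-2}.
\]
For $x>0$, let $X$ be an auxiliary random variable with
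\[
\mathbb P(X=k)=w_k:=\frac{a_k^2x^{2k}}{M(x)}\qquad(0\le k\le n).
\]
Denote its mean by $m$ and its standard deviation by $s$. Then $xB/M=\E X$ and $x^2A/M=\E X^2$, so the integrand equals $s/x$ for $x>0$. Since the integrand is even,
\begin{equation}\label{eq:KR}
\E N_n=\frac2\pi\int_0^\infty s\,\frac{dx}x .
\end{equation}
Differentiating $w_k$ gives $x\,dw_k/dx=2(k-m)w_k$, and therefore
\begin{equation}\label{eq:dm}
x\frac{dm}{dx}=2s^2 .
\end{equation}

\section{Asymptotic behaviour under the ratio condition}\label{sec:ratio}

In this section we assume the hypotheses of Theorem~\ref{thm:ratio}. \emph{All implied constants depend only on $\gamma$ and $L$.} We regard $w_k$, $m$ and $s$ as functions of $y\in(0,1)$, and define $\sigma=\sigma(y)$, by
\[
x=\Big(\frac y{1-y}\Big)^{\gamma},
\qquad
\sigma=\sqrt{\frac{ny(1-y)}{2\gamma}} .
\]

\noindent\textbf{Strategy of the proof.}
Replacing $s$ by $\sigma$ in \eqref{eq:KR} gives exactly $\sqrt{2\gamma n}$, so we must show that $s$ is close to $\sigma$. A normal density $\varphi$ with mean $\mu$ and variance $\sigma^2$ satisfies $(t-\mu)\varphi(t)=-\sigma^2\varphi'(t)$, and its first two moments can be read off from this equation by integrating by parts. We show that $(w_k)$ satisfies a discrete version of the equation, and then do the same.

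\medskip
Put $y_0=0$, $y_{n+1}=1$ and $w_{-1}=w_{n+1}=0$. For $0\le k\le n+1$, let
\[
d_k=n(y_k-y),\qquad \Delta_k=w_{k-1}-w_k .
\]
By \eqref{eq:H},
\begin{equation}\label{eq:d}
d_k=k-ny+O(1).
\end{equation}
For any numbers $f_0,\dots,f_{n+1}$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{k=0}^{n+1}f_k\Delta_k=\E\,(f_{X+1}-f_X).
\end{equation}

\begin{lemma}\label{lem:key}
For $0<y<1$ and $0\le k\le n+1$, we have $d_k\Delta_k\ge0$ and
\begin{equation}\label{eq:key}
d_kw_k=\sigma^2\Delta_k+O(d_k\Delta_k).
\end{equation}
\end{lemma}

\begin{proof}
First let $1\le k\le n$. By \eqref{eq:yk},
\begin{equation}\label{eq:r}
\frac{w_{k-1}}{w_k}=r_k^{2\gamma},
\qquad\text{where}\quad r_k=\frac{y_k(1-y)}{(1-y_k)y}.
\end{equation}
Hence $\Delta_k$ has the sign of $d_k$. If $y_k=y$, both vanish and there is nothing to prove, so suppose that $y_k\neq y$. The function
\[
r\longmapsto\frac1{r^{2\gamma}-1}-\frac1{2\gamma(r-1)}
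\]
is bounded on $(0,\infty)\setminus\{1\}$, because its two poles at $r=1$ cancel and it has finite limits at $0$ and $\infty$. Since $\frac1{r_k-1}=\frac{y(1-y)}{y_k-y}-y$, we get
\[
\frac{w_k}{\Delta_k}=\frac1{r_k^{2\gamma}-1}=\frac{\sigma^2}{d_k}+O(1).
\]
Multiplying by $d_k\Delta_k$ gives \eqref{eq:key}.

For $k=0$ and $k=n+1$, the product $d_k\Delta_k$ is again positive, $w_k/\Delta_k$ equals $-1$ or $0$, and $|\sigma^2/d_k|\le1/(2\gamma)$. So $w_k/\Delta_k=\sigma^2/d_k+O(1)$ in these cases too.
\end{proof}

\begin{proposition}\label{prop:moments}
Uniformly for $0<y<1$, we have $m=ny+O(1)$ and $s=\sigma+O(1)$.
\end{proposition}

\begin{proof}
Sum \eqref{eq:key} over $k$. Using $\sum_k\Delta_k=0$, then \eqref{eq:parts} and \eqref{eq:d}, we obtain
\[
\E\,d_X=O\Big(\sum_kd_k\Delta_k\Big)=O\big(\E\,(d_{X+1}-d_X)\big)=O(1).
\]
By \eqref{eq:d}, this means that $m=ny+O(1)$. In particular, $d_k=k-m+O(1)$.

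Next multiply \eqref{eq:key} by $k-m$ and sum. Since $\sum_k(k-m)\Delta_k=1$ by \eqref{eq:parts},
\[
\E\,[(X-m)d_X]=\sigma^2+O\Big(\sum_kf_k\Delta_k\Big),
\qquad\text{where}\quad f_k=|k-m|\,d_k .
\]
The left side is $s^2+O(s)$, because $\E|X-m|\le s$. Moreover,
\[
|f_{k+1}-f_k|\le|k+1-m|\,|d_{k+1}-d_k|+|d_k|=O(|k-m|+1),
\]
so the error term is $O(s+1)$ by \eqref{eq:parts}. Thus $s^2-\sigma^2=O(s+1)$. If $s+\sigma\ge1$, division by $s+\sigma$ gives $s-\sigma=O(1)$. Otherwise $|s-\sigma|<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
We have $dx/x=\gamma\,dy/(y(1-y))$ and $\int_0^1dy/\sqrt{y(1-y)}=\pi$. Hence \eqref{eq:KR} becomes
\begin{equation}\label{eq:error}
\E N_n-\sqrt{2\gamma n}=\frac{2\gamma}\pi\int_0^1\frac{s-\sigma}{y(1-y)}\,dy .
\end{equation}
Let $\eta=1/(2Ln)$, so that $\eta\le1/4$.

\smallskip
\emph{The end intervals.} Let $y\le\eta$. By \eqref{eq:H}, $1/r_k\le y/y_k\le Lny\le1/2$ for $1\le k\le n$. So \eqref{eq:r} gives $w_k\le(Lny)^{2\gamma k}$, and
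\[
s^2\le\E X^2\le(Lny)^{2\gamma}\sum_{k\ge1}k^24^{-\gamma(k-1)}=O\big((ny)^{2\gamma}\big).
\]
The contribution of $(0,\eta)$ to \eqref{eq:error} is therefore
\[
O\Big(\int_0^\eta\big((ny)^\gamma+(ny)^{1/2}\big)\frac{dy}y\Big)=O(1).
\]
The same argument applies on $(1-\eta,1)$, with $n-X$, $1-y$ and $r_k$ in place of $X$, $y$ and $1/r_k$.

\smallskip
\emph{The main interval.} By Proposition~\ref{prop:moments}, the contribution of $[\eta,1-\eta]$ is $O(\ln(1/\eta))$. Hence
\[
\E N_n=\sqrt{2\gamma n}+O(\ln(2n)),
\]
which already suffices for the asymptotic formulas of \cite{CDP}.

\smallskip
\emph{Removing the logarithm.} Let $g(y)=m-ny$. By Proposition~\ref{prop:moments}, $g=O(1)$, and by \eqref{eq:dm}, $g'=n(s^2-\sigma^2)/\sigma^2$. Consequently
\[
\frac{2\gamma(s-\sigma)}{y(1-y)}=\frac{n(s-\sigma)}{\sigma^2}
=\frac{g'}{2\sigma}-\frac{n(s-\sigma)^2}{2\sigma^3}.
\]
The function $\sigma$ is symmetric about $1/2$ and increasing on $(0,1/2)$, and $\sigma(\eta)^2\ge1/(8\gamma L)$. An integration by parts thus gives
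\[
\Big|\int_\eta^{1-\eta}\frac{g'}\sigma\,dy\Big|
\le\sup|g|\,\Big(\frac2{\sigma(\eta)}+\int_\eta^{1-\eta}\Big|\Big(\frac1\sigma\Big)'\Big|\,dy\Big)
\le\frac{4\sup|g|}{\sigma(\eta)}=O(1).
\]
Finally, since $s-\sigma=O(1)$,
\[
\int_\eta^{1-\eta}\frac{n(s-\sigma)^2}{\sigma^3}\,dy
=O\Big(n^{-1/2}\int_\eta^{1/2}y^{-3/2}\,dy\Big)=O\big((n\eta)^{-1/2}\big)=O(1).
\]
So the main interval also contributes $O(1)$ to \eqref{eq:error}.
\end{proof}

\section{Asymptotic behaviour of $\E N_n^{(\gamma)}$ and $\E N_n^{(\alpha,\beta)}$}\label{sec:classes}

It remains to check \eqref{eq:H} for the two classes, with $L$ independent of $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $P_n^{(\gamma)}$ we have $a_{k-1}/a_k=(k/(n+1-k))^\gamma$. So $y_k=k/(n+1)$, and \eqref{eq:H} holds with $L=2$.

For $P_n^{(\alpha,\beta)}$ the weights are positive, and
\begin{equation}\label{eq:jacobiratio}
\frac{a_{k-1}^2}{a_k^2}=\frac k{n+1-k}\cdot\frac{k+\alpha}{n+1-k+\beta}
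=\frac{u_k}{1-u_k}\cdot\frac{v_k}{1-v_k},
\end{equation}
where $u_k=k/(n+1)$ and $v_k=(k+\alpha)/(n+1+\alpha+\beta)$ lie in $(0,1)$. Take $\gamma=1$. Then $y_k/(1-y_k)$ is the geometric mean of the two factors in \eqref{eq:jacobiratio}, so $y_k$ lies between $u_k$ and $v_k$. It is therefore enough that $u_k$ and $v_k$ both satisfy \eqref{eq:H}. We have just seen this for $u_k$, while
\[
nv_k-k=\alpha(1-v_k)-(1+\beta)v_k,
\qquad
\min(v_k,1-v_k)\ge\frac{\min(1+\alpha,1+\beta)}{n+1+\alpha+\beta}.
\]
Hence \eqref{eq:H} holds with $L=(2+|\alpha|+|\beta|)/\min(1,1+\alpha,1+\beta)$. Theorem~\ref{thm:ratio} now gives both formulas.
\end{proof}

\section{Summary and outlook}\label{sec:summary}

For weights satisfying \eqref{eq:H}, two summations by parts determine the Kac--Rice density accurately enough to count the real roots with bounded error. The argument also explains why $\alpha$ and $\beta$ are absent from the leading term: they move each point $ny_k$ by only a bounded amount.

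Two questions are not addressed here. Our constants depend on $\gamma$, so the proof does not describe the passage from $\ln n$ to $\sqrt n$ growth when $\gamma$ tends to $0$ with $n$. Also, \eqref{eq:KR} requires Gaussian coefficients, so the universality conjectured in \cite{DH23} calls for other methods.

\section{Appendix}

The arguments in this appendix are essentially known. We record them in the notation of Section~\ref{sec:KR}.

\subsection{The case $\gamma=0$}

We recover Kac's formula \cite{Kac43}. Let all $a_k=1$, and put $x=e^{-t}$ and $\ell=n+1$. Then $M=e^{-nt}\sinh(\ell t)/\sinh t$, and
\[
4s^2=\frac{d^2}{dt^2}\ln M=\frac1{\sinh^2t}-\frac{\ell^2}{\sinh^2(\ell t)},
\qquad
\E N_n^{(0)}=\frac2\pi\int_0^\infty2s\,dt .
\]
The range $t\le1/\ell$ contributes $O(1)$, because $s\le n$. For $t\ge1/\ell$ we have $|2s-1/\sinh t|\le\ell/\sinh(\ell t)$, and the integral of this bound over $[1/\ell,\infty)$ is a constant. Hence
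\[
\E N_n^{(0)}=\frac2\pi\int_{1/\ell}^\infty\frac{dt}{\sinh t}+O(1)=\frac2\pi\ln n+O(1).
\]

\subsection{Finite group-size estimates}

For $\alpha,\beta>-1$, the Jacobi polynomial
\[
J_n(z)=\sum_{k=0}^n\binom{n+\alpha}{n-k}\binom{n+\beta}k\Big(\frac{z-1}2\Big)^k\Big(\frac{z+1}2\Big)^{n-k}
\]
has $n$ zeros $z_1,\dots,z_n$, all in $(-1,1)$ \cite[Theorem 3.3.1]{Szego}. Let $z_*=\max_j|z_j|$. The upper bounds below follow the method of \cite[Section 3]{CDP}. The proof of the lower bound is that of \cite[Theorem 4.1]{DH23}, where it is credited to the journal version of \cite{CDP}.

\begin{proposition}\label{prop:finite}
For all $n\ge1$ and $\alpha,\beta>-1$,
\[
\sqrt n\le\E N_n^{(\alpha,\beta)}\le
\min\Big\{\sqrt n\,\frac{1+z_*}{1-z_*},\ \
\frac{2\sqrt n}\pi\Big(1+\ln2+\frac14\ln\frac{(n+\alpha)(n+\beta)}{(1+\alpha)(1+\beta)}\Big)\Big\}.
\]
\end{proposition}

\begin{proof}
Direct substitution gives
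\[
M(x)=(1-x^2)^nJ_n\Big(\frac{1+x^2}{1-x^2}\Big)=a_n^2\prod_{j=1}^n(x^2+\rho_j),
\qquad\rho_j=\frac{1-z_j}{1+z_j}>0 .
\]
Thus $m=\sum_jx^2/(x^2+\rho_j)$, and \eqref{eq:dm} yields $s^2=\sum_js_j^2$ with $s_j=x\sqrt{\rho_j}/(x^2+\rho_j)$. Since $\frac2\pi\int_0^\infty s_j\,dx/x=1$, the Cauchy--Schwarz inequality $s\ge n^{-1/2}\sum_js_j$ gives the lower bound.

With $R=(1+z_*)/(1-z_*)$ we have $1/R\le\rho_j\le R$, so $s\le x\sqrt{nR}/(x^2+1/R)$. Inserting this in \eqref{eq:KR} gives the first upper bound.

Finally, $s\le\min(bx,\sqrt n/2,c/x)$, where by \eqref{eq:jacobiratio}
\[
b^2=\sum_j\frac1{\rho_j}=\frac{a_1^2}{a_0^2}=\frac{n(n+\beta)}{1+\alpha},
\qquad
c^2=\sum_j\rho_j=\frac{a_{n-1}^2}{a_n^2}=\frac{n(n+\alpha)}{1+\beta}.
\]
As $bc\ge n$, we have $\sqrt n/(2b)<2c/\sqrt n$. Splitting the integral at these two points gives $\int_0^\infty s\,dx/x\le\sqrt n\,(1+\frac12\ln(4bc/n))$, which is the second upper bound.
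\end{proof}

\begin{remark}
Proposition~\ref{prop:finite} implies the bounds of \cite[Theorem 1.1]{CDP}, with one necessary correction. In the October 2020 version, the first upper bound is stated with $\max_jz_j$ in place of $z_*$. The two agree when $\alpha\le\beta$, since the zeros are symmetric for $\alpha=\beta$ and increase with $\beta$ \cite[Theorem 6.21.1]{Szego}.

For $\alpha>\beta$, the bound with $\max_jz_j$ can fail. Take $n=2$ and $\beta=1$, so that $J_2(0)=(1+\alpha)(\alpha-4)/8$. At $\alpha=4$ we have $M=3(x^2+1)(x^2+5)$, and the zeros of $J_2$ are $0$ and $-2/3$. As $\alpha\uparrow4$, the largest zero is positive and tends to $0$, so that bound tends to $\sqrt2$. However, Fatou's lemma gives $\liminf_{\alpha\uparrow4}\E N_2^{(\alpha,1)}\ge\E N_2^{(4,1)}>\sqrt2$, the last inequality being strict because $\rho_1\ne\rho_2$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BX01}
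T.~C. Brown and A.~Xia.
\newblock Stein's method and birth-death processes.
\newblock {\em Ann. Probab.}, 29(3):1373--1403, 2001.

\bibitem{CDP}
V.~H. Can, M.~H. Duong, and V.~H. Pham.
\newblock On the expected number of real roots of random polynomials arising from evolutionary game theory.
\newblock {\em Commun. Math. Sci.}, 20(6):1613--1636, 2022.
\newblock Our numbering and description follow the October 2020 version, arXiv:2010.14198.

\bibitem{DG16}
F.~Daly and R.~E. Gaunt.
\newblock The Conway--Maxwell--Poisson distribution: distributional theory and approximation.
\newblock {\em ALEA Lat. Am. J. Probab. Math. Stat.}, 13:635--658, 2016. arXiv:1503.07012.

\bibitem{DH16}
M.~H. Duong and T.~A. Han.
\newblock Analysis of the expected density of internal equilibria in random evolutionary multi-player multi-strategy games.
\newblock {\em J. Math. Biol.}, 73(6):1727--1760, 2016.

\bibitem{DH23}
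M.~H. Duong and T.~A. Han.
\newblock Random evolutionary games and random polynomials.
\newblock arXiv:2304.13831, version of October 2024.

\bibitem{DTH18}
M.~H. Duong, H.~M. Tran, and T.~A. Han.
\newblock On the expected number of internal equilibria in random evolutionary games with correlated payoff matrix.
\newblock {\em Dyn. Games Appl.}, 2018. arXiv:1708.01672.

\bibitem{EK95}
A.~Edelman and E.~Kostlan.
\newblock How many zeros of a random polynomial are real?
\newblock {\em Bull. Amer. Math. Soc. (N.S.)}, 32(1):1--37, 1995.

\bibitem{EGT10}
I.~Z. Emiris, A.~Galligo, and E.~P. Tsigaridas.
\newblock Random polynomials and expected complexity of bisection methods for real solving.
\newblock In {\em Proceedings of ISSAC 2010}, pages 235--242. ACM, 2010. arXiv:1005.2001.

\bibitem{GT10}
C.~S. Gokhale and A.~Traulsen.
\newblock Evolutionary games in the multiverse.
\newblock {\em Proc. Natl. Acad. Sci. USA}, 107(12):5500--5504, 2010.

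\bibitem{Kac43}
M.~Kac.
\newblock On the average number of real roots of a random algebraic equation.
\newblock {\em Bull. Amer. Math. Soc.}, 49:314--320, 1943.

\bibitem{Mathis}
L.~Mathis.
\newblock Real Gaussian exponential sums via a real moment map.
\newblock arXiv:2411.11345, 2024.

\bibitem{Szego}
G.~Szeg\H{o}.
\newblock {\em Orthogonal Polynomials}.
\newblock American Mathematical Society, fourth edition, 1975.

\end{thebibliography}

\end{document}
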